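\documentclass[a4paper,12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\VIS}{\mathbb{V}_{\mathrm{IS}}}
\newcommand{\Vdir}{\mathbb{V}_{\mathrm{dir}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[Optimal importance sampling for log-concave targets]{Optimal importance sampling correction of random walk Metropolis for log-concave targets}
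\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every log-concave target on $\R^d$, we determine up to universal constants the least worst-case asymptotic variance of an importance sampling (IS) corrected random walk chain. The minimum is over all importance distributions, and over all positive reversible chains with isotropic Gaussian proposals of random, possibly position-dependent, scale. Its order is $\inf_{t>0}\{1+\log(1/a(t))+\sigma^2/t\}^2$, where $a(t)$ is the acceptance rate of the direct random walk Metropolis chain with proposal variance $t$, and $\sigma^2$ is the Poincar\'e constant of the target. For the uniform law on a cube the optimum has order $d^{4/3}$, whereas every direct chain of the same class has worst-case variance at least of order $d^2$. Up to logarithmic factors, no isotropic log-concave target is harder for IS than the cube. The optimum grows only as the squared logarithm of the condition number, and is never below order $d$. The bounds are per iteration. They leave out the cost of evaluating the importance distribution, which is built from Gaussian smoothings of the target.
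\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\nu$ be a probability density on $\R^d$ whose expectations are to be computed. One can average along a Metropolis chain with target $\nu$, or run the chain with another target $\mu$ and correct by importance sampling (IS) \cite{hastings,vhf}. Franks and Vihola \cite{fv} compared the two methods for a given $\mu$. They showed that IS loses at most a factor governed by the supremum of the weight $\nu/\mu$, and gave three-state examples in which either method wins by an arbitrary factor.

This leaves open how much can be \emph{gained} by choosing $\mu$ well, and whether the choice can change the growth of the cost with the dimension. We answer both questions for random walk proposals and log-concave targets.

\subsection{Random walk chains and their correction}
Write $\gamma_t$ for the density of $\mathcal N(0,tI)$ on $\R^d$.

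\begin{definition}\label{def:admissible}
A pair $(\mu,K)$ is \emph{admissible} if $\mu$ is a probability density with $\nu\ll\mu$, the Markov kernel $K$ is $\mu$-reversible, Harris ergodic and positive on $L^2(\mu)$, and there is a probability kernel $p$ from $\R^d$ to $(0,\infty)$ such that
\begin{equation}\label{eq:dominated}
K(x,\ud y)\le \Big(\int\gamma_h(y-x)\,p(x,\ud h)\Big)\ud y\qquad\text{on }\{y\ne x\}.
\end{equation}
The pair is \emph{direct} if $\mu=\nu$. It is \emph{ordinary} if $p$ does not depend on $x$ and $K$ is the random walk Metropolis (RWM) kernel for $\mu$ with this proposal.
\end{definition}

Thus the chain draws a scale, proposes an isotropic Gaussian step, and applies any reversible acceptance rule. Positivity holds for RWM with Gaussian proposals \cite[Lem.~3.1]{baxendale}, and for every lazy reversible chain. With $w=\nu/\mu$ and a chain $(X_k)$ driven by $K$, the IS estimator of $\nu(f)$ is
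\begin{equation}\label{eq:estimator}
\frac{\sum_{k=1}^n w(X_k)f(X_k)}{\sum_{k=1}^n w(X_k)}.
\end{equation}

\subsection{The worst-case asymptotic variance}
Put $\bar f=f-\nu(f)$. The limiting variance in the central limit theorem for \eqref{eq:estimator} is
\[
\var(K,w\bar f)=\lim_{n\to\infty}\frac1n\,\E\Big[\Big(\sum_{k=1}^n (w\bar f)(X_k)\Big)^2\Big],\qquad X_0\sim\mu,
\]
whenever this is finite \cite{kv,fv}. We take it to be infinite if $w\bar f\notin L^2(\mu)$. The number of iterations per effective sample, for the hardest integrand, is
\[
\V(\mu,K)=\sup\big\{\var(K,w\bar f): f\in L^2(\nu),\ \var_\nu(f)=1\big\}.
\]
Let $\VIS(\nu)$ be the infimum of $\V$ over admissible pairs, and $\Vdir(\nu)$ its infimum over direct ones.

\subsection{The optimal asymptotic variance}
The answer involves two features of the target. One is the stationary acceptance rate of the direct RWM chain,
\[
a(t)=\iint\min\{\nu(x),\nu(y)\}\,\gamma_t(y-x)\,\ud x\,\ud y .
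\]
The other is the Poincar\'e constant $\sigma^2$, the least number for which $\var_\nu(g)\le\sigma^2\nu(|\nabla g|^2)$ for all bounded locally Lipschitz $g$. Set
\begin{equation}\label{eq:theta}
\Theta=\inf_{t>0}\Big\{1+\log\frac1{a(t)}+\frac{\sigma^2}{t}\Big\}.
\end{equation}
Let $\kappa$ be the condition number of the covariance matrix of $\nu$. The letters $c,C$ denote positive universal constants which may change between occurrences, and $\asymp$ denotes equality up to such factors.

\begin{theorem}\label{thm:main}
Let $\nu$ be a log-concave probability density on $\R^d$, $d\ge1$.
\begin{enumerate}[(i)]
\item We have
\[
c\,\Theta^2\le\VIS(\nu)\le C\,\Theta^2,
\]
and the upper bound holds for an admissible pair with $w\le2$.
\item There is an ordinary pair with $w\le 2$ and $\V(\mu,K)\le C\,\Theta^2\log(2d\kappa)$.
\end{enumerate}
\end{theorem}

No smoothness is assumed. For comparison, the direct RWM kernel $K_t$ with proposal $\gamma_t$ satisfies the elementary bound
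\begin{equation}\label{eq:direct}
\V(\nu,K_t)\ge\frac{c\,\|\mathrm{Cov}(\nu)\|_{\mathrm{op}}}{t\,a(t)\log(e/a(t))}.
\end{equation}
So a low acceptance rate enters the direct cost essentially through its reciprocal, and the optimal IS cost through its logarithm.

\begin{corollary}\label{cor:examples}
Let $\nu$ be a log-concave probability density on $\R^d$.
\begin{enumerate}[(i)]
\item We always have $c\,(d+\log^2\kappa)\le\VIS(\nu)\le C\,d^2\log^2(2d\kappa)$.
\item If $\nu$ is uniform on $[-1,1]^d$ with $d\ge3$, then $\VIS(\nu)\asymp d^{4/3}$, while $\Vdir(\nu)\ge c\,d^2$.
\item If $\nu$ has identity covariance, then $\VIS(\nu)\le C\,d^{4/3}\log^C(2d)$.
\item Let $\nu$ be Gaussian with $k$ covariance eigenvalues equal to $1/\kappa$ and the rest equal to $1$, where $2\le k<d$ and $\kappa\ge d^2$. Then $\VIS(\nu)\asymp d+k^2\log^2\kappa$, while $\Vdir(\nu)\ge\kappa$.
\end{enumerate}
\end{corollary}

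If the Hessian of $-\log\nu$ lies between $cI$ and $CI$, direct RWM already attains order $d$ \cite{alpw}, and by (i) no importance distribution improves on that order.

The exponent $4/3$ has a simple heuristic explanation. Blurring the walls of the cube to width $s$ raises the entropy by about $ds$ and permits proposals of variance $s/d$. A chain diffusing through all the intermediate blurs needs about $(ds)^2$ steps to reach the last one, and $d/s$ steps to mix there. The two costs balance at $s=d^{-1/3}$.

\subsection{Previous work}
Besides \cite{fv}, IS and Metropolis averages are compared in discrete examples in \cite{bd}. For direct RWM on product targets, the cost $d$ for smooth densities is due to \cite{rgg}, and the cost $d^2$ for discontinuous ones to \cite{nry}. Our bound on $\Vdir$ for the cube is a non-asymptotic version of the latter.

The importance distribution of an overdamped Langevin diffusion is optimised in \cite{clsv}, explicitly in dimension one and numerically otherwise. The related optimisation of a diffusion coefficient is treated in \cite{ctz,lprss}. Diffusions have no rejections, so the effect studied here is absent from these models. Particular importance distributions are analysed in \cite{zhou}, which tempers heavy-tailed targets, and in \cite{svc}, which uses a Moreau envelope. We know of no earlier determination of the optimum over all $\mu$ for RWM on log-concave targets, nor of the exponent $4/3$ in this setting.

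Several ingredients of the proofs are borrowed. Bridging by a mixture of intermediate laws goes back to umbrella sampling and simulated tempering \cite{tv,mp}. The heat flow is used to analyse sampling from convex bodies in \cite{kvz}. The concave local step size in Appendix~\ref{app:upper} is a Gaussian version of a device of Lov\'asz and Vempala \cite{lv-corner}. Lemma~\ref{lem:super} is a discrete analogue of Moser's energy estimate for logarithms of supersolutions \cite{moser}.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation and lists the known results we use. Section~\ref{sec:entropy} relates acceptance rates to entropy. The lower bound is stated in Section~\ref{sec:lower}, and the matching sampler is built in Section~\ref{sec:upper}. Section~\ref{sec:discussion} discusses the scope of the results. Appendices~\ref{app:entropy}--\ref{app:upper} contain the remaining proofs for Sections~\ref{sec:entropy}--\ref{sec:upper}, and Appendix~\ref{app:examples} proves \eqref{eq:direct} and Corollary~\ref{cor:examples}.

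\section{Notation and preliminaries}\label{sec:prelim}

\subsection{Notation}
From now on $\nu=e^{-V}$ has mean zero, with $V:\R^d\to(-\infty,\infty]$ convex and lower semicontinuous. The smallest eigenvalue of its covariance is $\ell^2$, and $L=\log(2d\kappa)$. We write $Z$ for a standard Gaussian vector, $\Phi$ for the standard normal distribution function, and $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ for norms and inner products with respect to Lebesgue measure. A density and its measure share one symbol. Put $P_tg=g*\gamma_t$ and $\rho_t=P_t\rho$, and let
\[
H(t)=\int\nu\log\nu-\int\nu_t\log\nu_t,\qquad J(t)=\int\frac{|\nabla\nu_t|^2}{\nu_t},\qquad \beta(t)=\langle\sqrt\nu,P_t\sqrt\nu\rangle .
\]
Writing $\nu(x)\nu(y)$ as the product of the minimum and the maximum, and using the Cauchy--Schwarz inequality, gives
\begin{equation}\label{eq:beta}
a(t)\le\beta(t)\le\sqrt{2a(t)} .
\end{equation}

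\subsection{Known results}
\begin{enumerate}[(K1)]
\item Marginals of log-concave functions are log-concave \cite{prekopa}. In particular $u\mapsto\int\min\{\nu(x),\nu(x+u)\}\ud x$ is even and log-concave, so $a$ is non-increasing.
\item The function $A\mapsto\Phi^{-1}(\P(Z\in A))$ is concave under Minkowski combinations of convex sets \cite{ehrhard}.
\item A real log-concave variable $X$ with mean zero and variance $s^2$ has density at most $1/s$, and satisfies $\P(X\ge0)\ge1/e$ and $\E X^{16}\le Cs^{16}$ \cite[Sect.~5]{lv-geometry}. Hence $\P(X\ge s/4)>0.1$.
\item Since $\nu$ is log-concave, there is a $1$-Lipschitz $f$ with $\nu(f)=0$ and $\nu(|f|)\ge c\sigma$ \cite[Thm.~1.5]{milman}. As $\var_\nu(f)$ is at most the trace of the covariance, $\kappa\ell^2\le\sigma^2\le Cd\kappa\ell^2$.
\item If the supports of $g_1,g_2\in L^2(\R^d)$ are at distance at least $D$, then $\langle g_1,P_tg_2\rangle\le e^{-D^2/(2t)}\|g_1\|_2\|g_2\|_2$ \cite{davies}.
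\item The function $J$ is non-increasing, $d/(\sigma^2+t)\le J(t)\le d/t$, and $\int_0^tJ(s)\ud s\le2H(t)$. The Poincar\'e constant of $\nu_t$ is at most $\sigma^2+t$. For every density $\rho$ we have $\nabla^2(-\log\rho_t)\le I/t$. These are standard properties of the heat flow, together with the Cram\'er--Rao bound and de Bruijn's identity; see \cite{bgl} for background.
\end{enumerate}

\subsection{A variational formula}
For a $\mu$-reversible $K$, define
\[
\cE_K(g)=\frac12\int\mu(\ud x)K(x,\ud y)\big(g(y)-g(x)\big)^2,\qquad
\Lambda(\mu,K)=\sup_{g}\frac{\var_\nu(g)}{\cE_K(g)},
\]
the supremum being over bounded $g$ with $\var_\nu(g)>0$. The next lemma is a form of the representation used in \cite[App.~A]{fv}.

\begin{lemma}\label{lem:variational}
Every admissible pair satisfies $\Lambda(\mu,K)\le\V(\mu,K)\le2\Lambda(\mu,K)$.
\end{lemma}
\begin{proof}
Let $S(f)=\sup_g\nu(\bar fg)^2/\cE_K(g)$, over the same $g$. Positivity gives $\cE_K(g)\le\mu(g^2)$, so $S(f)<\infty$ forces $w\bar f\in L^2(\mu)$. If $w\bar f\in L^2(\mu)$, then $S(f)$ and $\var(K,w\bar f)$ are the integrals of $1/(1-\lambda)$ and $(1+\lambda)/(1-\lambda)$ against its spectral measure, which lives on $[0,1]$. Thus $S(f)\le\var(K,w\bar f)\le2S(f)$ in all cases. Take the supremum over $f$.
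\end{proof}

\section{Acceptance rates and entropy}\label{sec:entropy}

The results of this section are proved in Appendix~\ref{app:entropy}. The first one links the two halves of Theorem~\ref{thm:main}: the lower bound comes in terms of $a$, and the construction in terms of $H$.

\begin{proposition}\label{prop:entropy}
For log-concave $\nu$ and all $t>0$, we have $H(t)\le C\log(2/a(t))$.
\end{proposition}

Put $\rho^{[r]}(x)=\sup_{|u|\le r}\rho(x+u)$. We call a log-concave probability density $\rho$ \emph{$b$-regular} if $\int\rho^{[r]}\le e^{br}$ for all $r\ge0$.

\begin{lemma}\label{lem:regular}
Let $b_0=44d/\ell$.
\begin{enumerate}[(i)]
\item The density $\nu$ is $b_0$-regular, and $\|\nu(\cdot+u)-\nu\|_1\le2b_0|u|$ for all $u$.
\item For $t>0$, the density $\nu_t$ is $\sqrt{J(t)}$-regular.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:size}
We have $c(\sqrt d+\log\kappa)\le\Theta\le CdL$, and in particular $L\le C\Theta$. If $d\ge16$, then $a(t)\le C(\sigma^2/t)^4$ for all $t>0$.
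\end{lemma}

\section{A lower bound for all importance distributions}\label{sec:lower}

By Lemma~\ref{lem:variational}, we need a function which varies much under $\nu$ but changes slowly along every admissible chain, whatever $\mu$ may be. Logarithms of positive superharmonic functions have the second property.

\begin{lemma}\label{lem:super}
Let $G:\R^d\to(0,\infty)$ satisfy $P_hG\le MG$ for all $h>0$. Then $\cE_K(\log G)\le M$ for every admissible pair.
\end{lemma}
\begin{proof}
By reversibility, $\cE_K(\log G)=\int\mu(\ud x)K(x,\ud y)\big(\log\frac{G(y)}{G(x)}\big)_+^2$. Apply \eqref{eq:dominated}, and then the inequality $(\log u)_+^2\le u$.
\end{proof}

\begin{proposition}\label{prop:lower}
For log-concave $\nu$, every admissible pair satisfies the following.
\begin{enumerate}[(i)]
\item $\Lambda(\mu,K)^{1/2}\ge c\Theta-CL$, if $d\ge16$.
\item $\Lambda(\mu,K)^{1/2}\ge c(1+\log\kappa)$.
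\end{enumerate}
\end{proposition}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
If $d<16$, then $\Theta\le C(1+\log\kappa)$ by Lemma~\ref{lem:size}, and (ii) suffices. Otherwise (i) and (ii) give $\Theta\le C\Lambda^{1/2}+C\log d$. By Lemma~\ref{lem:size} the last term is at most $\Theta/2+C$. Since $\Lambda\ge c$, we obtain $\Theta\le C\Lambda^{1/2}$, and Lemma~\ref{lem:variational} applies.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:lower}, in Appendix~\ref{app:lower}, uses \eqref{eq:dominated} only through Lemma~\ref{lem:super}. This has two consequences.
\begin{enumerate}[(i)]
\item The lower bound also holds for positive reversible chains on an extended space $\R^d\times\mathbf Y$, provided that the moves of the first coordinate satisfy \eqref{eq:dominated}, with $p$ depending on the whole state, and that the weighted invariant law has first marginal $\nu$. This covers pseudo-marginal, delayed-acceptance and simulated tempering chains of that form.
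\item Part (i) uses Newtonian potentials, which satisfy the mean value inequality on spheres. It therefore holds for all spherically symmetric proposals, including that of the ball walk.
\end{enumerate}
\end{remark}

\section{A matching importance distribution}\label{sec:upper}

\subsection{Networks}
It is convenient to postpone normalisation.

\begin{definition}
A \emph{network} is a family $m=(m_\tau)$ of non-negative measurable functions on $\R^d$, indexed by the step sizes $\tau\in2^{\mathbb Z}$. Its \emph{mass} is $|m|=\sum_\tau\int m_\tau$, and its \emph{form} is
\[
\cD_m(g)=\frac12\sum_\tau\iint\min\{m_\tau(x),m_\tau(y)\}\,\gamma_{\tau^2}(y-x)\big(g(y)-g(x)\big)^2\ud x\,\ud y .
\]
\end{definition}

The form is homogeneous in $m$, and $\cD_{m+m'}\ge\cD_m+\cD_{m'}$. A network of finite mass with $0<\sum_\tau m_\tau<\infty$ everywhere defines $\mu=\sum_\tau m_\tau/|m|$ and the following chain.

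\begin{algorithm}\label{alg:network}
From the state $x$, stay put with probability $1/2$. Otherwise:
\begin{enumerate}[(1)]
\item Draw $\tau$ with probability proportional to $m_\tau(x)$, and propose $y=x+\tau Z$.
\item Move to $y$ with probability $\min\{1,m_\tau(y)/m_\tau(x)\}$.
\end{enumerate}
\end{algorithm}

Its kernel $K$ is $\mu$-reversible and positive, satisfies \eqref{eq:dominated}, and has $\cE_K=\cD_m/(2|m|)$. We therefore seek a network of mass $C\Theta^2$ whose form dominates $\var_\nu$.

\subsection{One step of the heat flow}
The next result, proved in Appendix~\ref{app:upper}, connects a density to a slightly smoothed version of itself at bounded cost.

\begin{proposition}\label{prop:rung}
Let $\rho$ be a $b$-regular log-concave density with Poincar\'e constant $\sigma_\rho^2$, and let $0<\delta\le b^{-2}$. There is a network $m$, with $\sum_\tau m_\tau$ finite everywhere and
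\begin{equation}\label{eq:mass}
\int m_\tau\le C\,\frac{\tau^2}{\delta}\,\one\{\tau^2\le\delta\},\qquad\text{hence }|m|\le C,
\end{equation}
such that all bounded measurable $g$ satisfy
\begin{align}
\var_\rho(g)^{1/2}&\le\var_{\rho_\delta}(g)^{1/2}+\cD_m(g)^{1/2},\label{eq:rung}\\
\var_\rho(g)&\le(1+\sigma_\rho^2/\delta)\,\cD_m(g).\label{eq:top}
\end{align}
\end{proposition}

\subsection{Assembling the sampler}
\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
As $a$ is non-increasing, there is $t\le\sigma^2$ at which the expression in \eqref{eq:theta} is at most $3\Theta$. Proposition~\ref{prop:entropy} gives $H(t)\le C\Theta$. Let $n\ge0$ be the least integer for which $s_0=2^{-n}t\le b_0^{-2}$, and put $s_j=2^js_0$. Then $n\le CL\le C\Theta$.

Partition $[0,t]$ by keeping $[0,s_0]$ whole and cutting each $[s_j,s_{j+1}]$, $0\le j<n$, into $\lceil s_jJ(s_j)\rceil$ equal parts. Since $s_jJ(s_j)\le2\int_{s_j/2}^{s_j}J$, the number of intervals is
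\[
N\le1+n+4H(t)\le C\Theta .
\]
By Lemma~\ref{lem:regular} and the monotonicity of $J$, Proposition~\ref{prop:rung} applies to each interval $[s,s+\delta]$ of the partition with $\rho=\nu_s$, where $\nu_0=\nu$. Call the resulting networks $m^1,\dots,m^N$. Apply it once more with $\rho=\nu_t$ and $\delta=1/J(t)$, obtaining $m^*$. By (K6), the constant in \eqref{eq:top} is then at most
\[
1+(\sigma^2+t)J(t)\le1+2H(t)(1+\sigma^2/t)\le C\Theta^2 .
\]
Chaining \eqref{eq:rung} along the partition and ending with \eqref{eq:top}, we get
\[
\var_\nu(g)\le2N\sum_{k=1}^N\cD_{m^k}(g)+C\Theta^2\cD_{m^*}(g)\le\cD_m(g),
\]
where $m=2N\sum_km^k+C\Theta^2m^*$ has mass at most $C\Theta^2$.

For (i), add $\gamma_1$ to the component with $\tau=1$, and then add to it the multiple of $\nu$ which doubles the total mass. Now $w\le2$. The kernel of Algorithm~\ref{alg:network} has an everywhere positive density off the diagonal, so it is Harris ergodic by the argument of \cite[Cor.~2]{tierney}. It has $\Lambda\le C\Theta^2$, and Lemma~\ref{lem:variational} concludes.

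For (ii), return to $m$. Omitting the components with zero integral, put
\[
S=\sum_\tau\Big(\int m_\tau\Big)^{1/2},\qquad p_\tau=\frac1S\Big(\int m_\tau\Big)^{1/2},\qquad
\mu=\frac\nu2+\frac1{2S^2}\sum_\tau\frac{m_\tau}{p_\tau}.
\]
The RWM kernel for $\mu$ with proposal $\sum_\tau p_\tau\gamma_{\tau^2}$ has $\cE_K\ge\cD_m/(2S^2)$, so it remains to bound $S$. By (K6), all values of $\delta$ used above lie in $[s_0/d,2\sigma^2]$. Since $s_0\ge\min\{\sigma^2/(3\Theta),b_0^{-2}/2\}$ and $\Theta\le CdL$, at most $CL$ values of $\tau^2$ lie in this range. They contribute at most $(CL|m|)^{1/2}$ to $S$. By \eqref{eq:mass}, larger $\tau$ contribute nothing, and smaller $\tau$ have $\int m_\tau\le C\Theta^2\tau^2d/s_0$, contributing at most $C\Theta$ in total. Hence $S^2\le CL\Theta^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

As in \cite{fv}, efficiency is measured per iteration. For a general log-concave target we give no cheap way of evaluating the $\mu$ of Section~\ref{sec:upper}, so the upper bounds are not claims about running time or about queries to $\nu$. We also prove nothing about burn-in. The lower bound applies however $\mu$ is obtained.

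For product targets the construction is fairly concrete. The smoothings and Moreau envelopes in Appendix~\ref{app:upper} factorise into one-dimensional functions, and the local step size is determined by a quantile of a sum of independent variables. Moreover, a pair built for $\nu$ serves any density $\nu'\le b\nu$, log-concave or not, with $\V$ larger by a factor at most $2b$. This follows from Lemma~\ref{lem:variational} and $\var_{\nu'}\le b\var_\nu$.

A fixed proposal covariance is covered by a linear change of variables. Coordinatewise, gradient-based and non-reversible chains fall outside Definition~\ref{def:admissible}, and can do better: the Gibbs sampler on the cube has $\V$ of order $d$.

\appendix

\section{Proofs for acceptance rates and entropy}\label{app:entropy}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
Let $\pi(\ud x,\ud z)=e^{-z}\ud x\,\ud z$ on $\R^{d+1}$, and set
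\[
\Omega=\{(x,z):V(x)\le z\},\qquad q(x,z)=\P\big(V(x+\sqrt tZ)\le z\big).
\]
Then $\pi(\Omega)=1$, $\int e^{-z}q(x,z)\ud z=\nu_t(x)$ and $\int_\Omega q\,\ud\pi=a(t)$. Draw $(X,\xi)$ from $\pi$ restricted to $\Omega$, and let $Y=X+\sqrt tZ$ with $Z$ independent. Then $X\sim\nu$, and $(Y,\xi)$ has law $q\pi$. Given $(X,Y)$, the density of $\xi$ is at most $e^{-z}/\nu(X)$, so $\E[\nu(X)q(Y,\xi)/\nu_t(Y)]\le1$. By Jensen's inequality,
\begin{equation}\label{eq:slice}
H(t)=\E\log\frac{\nu(X)}{\nu_t(Y)}\le\E\log\frac1{q(Y,\xi)}.
\end{equation}

The convex set $\{u:V(x+\sqrt tu)\le z\}$, taken at a convex combination of two points $(x,z)$, contains the corresponding Minkowski combination. By (K2), $\eta=-\Phi^{-1}(q)$ is therefore convex. By (K1), $F(v)=\pi(\eta\le v)$ is log-concave.

Put $v_0=(2\log(2/a(t)))^{1/2}\ge1$. We use $e^{-2v^2}\le\Phi(-v)\le e^{-v^2/2}$ for $v\ge1$. From $\int_\Omega q\,\ud\pi=a(t)$ and $\int q\,\ud\pi=1$ we get, respectively,
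\[
F(v_0)\ge\pi\big(q\ge a(t)/2\big)\ge e^{-v_0^2/2},\qquad F(2v_0)\le1/\Phi(-2v_0)\le e^{8v_0^2}.
\]
Log-concavity then yields $F(v)\le e^{9v_0v}$ for $v\ge2v_0$. For $v\ge72v_0$ it follows that
\[
\P\big(v<\eta(Y,\xi)\le v+1\big)\le\Phi(-v)F(v+1)\le e^{-v^2/4}.
\]
Since $\log(1/q)\le2\max\{1,\eta\}^2$, the right side of \eqref{eq:slice} is at most $Cv_0^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
(i) Let $V$ attain its minimum $V_*$ at $x_*$. Convexity gives
\[
\nu\big(e^{(V-V_*)/2}\big)\le\int e^{-V((x+x_*)/2)}\ud x=2^d.
\]
So the closed convex set $\{V\le V_*+10d\}$ has probability more than $0.9$. It contains the centred ball of radius $\ell/4$, since otherwise a separating half-space would contradict (K3).

Let $|u|\le r$ and $\epsilon=4r/\ell>0$. The point $x/(1+\epsilon)$ is a convex combination of $x+u$ and $-u/\epsilon$, whence
\[
(1+\epsilon)V\big(x/(1+\epsilon)\big)\le V(x+u)+\epsilon(V_*+10d).
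\]
Thus $\nu^{[r]}(x)\le e^{10\epsilon d}\nu(x/(1+\epsilon))$, and $\int\nu^{[r]}\le e^{11\epsilon d}=e^{b_0r}$. This gives $\|\nu(\cdot+u)-\nu\|_1\le2(e^{b_0|u|}-1)$. Splitting $u$ into $k$ equal parts and letting $k\to\infty$ proves the second claim.

(ii) The function $(x,r)\mapsto\nu_t^{[r]}(x)$ is log-concave, so $r\mapsto\log\int\nu_t^{[r]}$ is concave by (K1). It vanishes at zero. By dominated convergence its right derivative there is $\int|\nabla\nu_t|\le\sqrt{J(t)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
By (K6), $H(t)\ge\frac d2\log(1+t/\sigma^2)$. Hence $H(t)+\sigma^2/t\ge\sqrt d/4$ for all $t$, and Proposition~\ref{prop:entropy} gives $\Theta\ge c\sqrt d$.

Let $X,X'$ be consecutive states of the stationary direct RWM chain with proposal $\gamma_t$, in coordinates such that $X_1$ has variance $\ell^2$. For $r>0$,
\[
a(t)\le\P(\sqrt t|Z_1|\le r)+\P(|X_1'-X_1|>r)\le r/\sqrt t+2\ell/r .
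\]
So $a(t)\le3(\ell^2/t)^{1/4}$, and $\log(1/a(t))+\sigma^2/t\ge\frac14\log(\sigma^2/\ell^2)-\log3$. Together with $\Theta\ge1$ and (K4), this gives $\Theta\ge c\log\kappa$. The same argument with the maximum over $16$ coordinates, and the moment bound in (K3), gives $a(t)\le(r/\sqrt t)^{16}+C(\sigma/r)^{16}$. The choice $r^2=\sigma\sqrt t$ proves the last claim of the lemma.

Finally, Lemma~\ref{lem:regular}(i) yields
\[
a(\sigma^2)\ge\tfrac12\P\big(b_0\sigma|Z|\le\tfrac12\big)\ge\tfrac12\big(c\ell/(d^{3/2}\sigma)\big)^d,
\]
so $\Theta\le CdL$ by (K4).
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

Truncating a function does not increase $\cE_K$, so the test functions below can be made bounded.

\begin{proof}[Proof of Proposition~\ref{prop:lower}(i)]
Take $f$ from (K4). We have $\nu(f_+)=\nu(f_-)\ge c\sigma$ and $\nu(f^2)\le\sigma^2$. By the Paley--Zygmund inequality there is a universal $\epsilon\in(0,1/2]$ such that, with $D=\epsilon\sigma$, both
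\[
A=\{f\le0\}\qquad\text{and}\qquad B=\{f\ge3D\}
\]
have $\nu$-measure at least $\epsilon$. Put $\varphi=\sqrt\nu$ and
\[
\psi_A=\varphi\,\big(1-f_+/D\big)_+,\qquad\psi_B=\varphi\,\big(1-(3D-f)_+/D\big)_+ .
\]
Let $G_A=\int_0^\infty P_s\psi_A\,\ud s$, and define $G_B$ likewise. These functions are positive, and finite because $\varphi$ is bounded and integrable and $d\ge3$. Clearly $P_hG_A\le G_A$ and $P_hG_B\le G_B$. By Lemma~\ref{lem:super}, the function $g=\log(G_A/G_B)$ has $\cE_K(g)\le4$. We show that it is large on half of $A$.

\emph{$G_B$ is small on $A$.} Let $I(s)=\langle\varphi\one_A,P_s\psi_B\rangle$, so that $I(s)\le\beta(s)$. The support of $\psi_B$ is at distance at least $2D$ from $A$. If $\sigma^2/s\ge\Theta/2$, then (K5) gives $I(s)\le e^{-\epsilon^2\Theta}$. Otherwise $1+\log(1/a(s))\ge\Theta/2$ by \eqref{eq:theta}, and \eqref{eq:beta} gives $I(s)\le3e^{-\Theta/4}$. Also $I(s)\le C(\sigma^2/s)^2$ for all $s$, by \eqref{eq:beta} and Lemma~\ref{lem:size}. Therefore
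\[
\int_A\frac{G_B}{\varphi}\,\ud\nu=\int_0^\infty I(s)\,\ud s\le C\sigma^2e^{-\epsilon^2\Theta/2}.
\]
By Markov's inequality, $G_B\le C\sigma^2e^{-\epsilon^2\Theta/2}\varphi$ on $A$, outside a set of $\nu$-measure $\epsilon/4$.

\emph{$G_A$ is not small on $A$.} Lemma~\ref{lem:regular}(i) and $(\sqrt x-\sqrt y)^2\le|x-y|$ give
\[
\|\psi_A(\cdot+u)-\psi_A\|_2^2\le4b_0|u|+2|u|^2/D^2 .
\]
Let $t_0=c\ell^2/d^3$ with $c$ small enough. By Jensen's inequality, the average $\bar\psi=t_0^{-1}\int_0^{t_0}P_s\psi_A\,\ud s$ satisfies $\|\bar\psi-\psi_A\|_2^2\le\epsilon/16$. Since $\psi_A=\varphi$ on $A$, we have $G_A\ge t_0\bar\psi\ge t_0\varphi/2$ on $A$, outside a set of $\nu$-measure $\epsilon/4$.

By (K4), $\log(\sigma^2/t_0)\le CL$. Hence $g\ge T:=\epsilon^2\Theta/2-CL$ on a set of $\nu$-measure at least $\epsilon/2$. Exchanging $A$ and $B$ shows that $g\le-T$ on another such set. If $T>0$, the truncation of $g$ to $[-T,T]$ has variance at least $\epsilon T^2$, so $\Lambda\ge\epsilon T^2/4$.
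\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(ii)]
The indicator of a set of $\nu$-measure $1/2$ shows that $\Lambda\ge1/2$. So we may assume $\kappa\ge44^4$, which implies $d\ge2$. Choose orthonormal coordinates in which $x_1$ and $x_2$ have variances $\ell^2$ and $\kappa\ell^2$, and put
\[
\varrho(x)=\ell+|x_1|+(x_2)_+,\qquad G=\varrho^{-1/2}.
\]
Fix $x$ and $h$. Let $Y=x+\sqrt hZ$ and $E=\{\varrho(Y)<\varrho(x)/2\}$. Off $E$ we have $G(Y)\le\sqrt2G(x)$. On $E$ we have $\sqrt h(|Z_1|+|Z_2|)\ge\varrho(x)/2$, so $\P(E)\le C(\sqrt h/\varrho(x))^{3/2}$. By H\"older's inequality,
\[
\E[G(Y)\one_E]\le\big(\E|Y_1|^{-3/4}\big)^{2/3}\P(E)^{1/3}\le Ch^{-1/4}\big(\sqrt h/\varrho(x)\big)^{1/2}=CG(x).
\]
Lemma~\ref{lem:super} gives $\cE_K(\log\varrho)\le C$. By (K3) and Chebyshev's inequality, both $\{\varrho\le11\ell\}$ and $\{\varrho\ge\sqrt\kappa\,\ell/4\}$ have $\nu$-measure more than $0.1$. So $\log\varrho$, truncated at these two levels, has variance at least $c\log^2\kappa$.
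\end{proof}

\section{Proofs for the construction}\label{app:upper}

We first show that the form of a network can replace a gradient energy. The step size has to vary with the position, because log-concave densities can have regions where steps of the typical size are almost always rejected.

\begin{lemma}\label{lem:mollify}
Let $\omega=e^{-U}$ with $U:\R^d\to\R$ convex and $C^1$. Let $\delta>0$, and suppose that $\mathcal W=\int(1+\delta^2|\nabla U|^4)\,\omega<\infty$. There is a network $m$, with $\sum_\tau m_\tau$ finite everywhere and $\int m_\tau\le C\mathcal W(\tau^2/\delta)\one\{\tau^2\le\delta\}$, which has the following property. For each bounded measurable $g$ there is a bounded locally Lipschitz $\tilde g$ such that
\begin{equation}\label{eq:mollify}
\int\big[(g-\tilde g)^2+\delta|\nabla\tilde g|^2\big]\,\omega\le\cD_m(g).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a local step size.} On the epigraph $\{(x,z):U(x)\le z\}$, define
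\[
R(x,z)=\max\big\{s\in[0,\sqrt\delta]:\P\big(U(x+sZ)\le z\big)\ge0.9\big\}.
\]
The events in this definition decrease with $s$, and the maximum exists by continuity of $U$. The function $R$ is concave. To see this, let $(x,z,s)$ be a convex combination, with weights $\lambda_1,\lambda_2$ and with $s>0$, of two triples $(x_i,z_i,s_i)$ satisfying the constraint. The set $\{u:U(x+su)\le z\}$ contains the Minkowski combination, with weights $\lambda_is_i/s$, of the two corresponding sets. By (K2) it has Gaussian measure at least $0.9$.

Put $r(x)=R(x,U(x)+1)\in(0,\sqrt\delta]$ and $C_x=\{v:U(x\pm v)\le U(x)+1\}$, where both signs are required. A closed convex set of Gaussian measure at least $0.9>\Phi(1)$ contains the unit ball. Hence
\begin{equation}\label{eq:cx}
\P\big(r(x)Z\in C_x\big)\ge0.8,\qquad\{v:|v|\le r(x)\}\subset C_x .
\end{equation}
If $y=x+\theta v$ with $v\in C_x$ and $0<\theta\le1/2$, then
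\begin{equation}\label{eq:slow}
|U(y)-U(x)|\le\theta,\qquad|r(y)-r(x)|\le2\theta r(x).
\end{equation}
The first bound is convexity. For the second, let $\alpha=(U(y)-U(x))/\theta\in[-1,1]$. For $|s|\le1/2$ the point $(x+sv,U(x)+1+s\alpha)$ lies in the epigraph. Along this segment $R$ is non-negative and concave, with values $r(x)$ at $s=0$ and $r(y)$ at $s=\theta$, which gives the bound. From \eqref{eq:cx} and \eqref{eq:slow}, $r$ is $2$-Lipschitz and $|\nabla U|\le1/r$.

\emph{Step 2: the network and its mass.} With a universal $C_0$ to be fixed below, let
\[
m_\tau=C_0\frac{\delta}{\tau^2}\,\omega\,\one_{A_\tau},\qquad A_\tau=\{x:\tau\le r(x)\le32\tau\}.
\]
Each $x$ lies in at most six sets $A_\tau$, and $A_\tau$ is empty if $\tau^2>\delta$.

Suppose that $U(x+u)>U(x)+1$. Integrating along the segment up to the first crossing of the level $U(x)+1$, and using H\"older's inequality, gives
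\[
1\le\int_0^1|u\cdot\nabla U(x+\theta u)|^4\,\one\{U(x+\theta u)\le U(x)+1\}\,\ud\theta .
\]
Where the indicator is non-zero, $\omega(x)\le e\,\omega(x+\theta u)$. Multiply by $\omega(x)$, integrate over $x$, and average over $u=sZ$, to get
\[
\int\P\big(U(x+sZ)>U(x)+1\big)\,\omega(x)\,\ud x\le3es^4\int|\nabla U|^4\omega .
\]
If $r(x)<s\le\sqrt\delta$, the probability on the left exceeds $0.1$. Hence $\omega(r<s)\le30e\,\mathcal Ws^4/\delta^2$, and this is trivially true also for $s>\sqrt\delta$. Taking $s=33\tau$ proves the bound on $\int m_\tau$.

\emph{Step 3: smoothing $g$.} Fix a $C^1$ function $\zeta:\R\to[0,1]$ which equals one on $[-1/4,1/4]$, vanishes outside $[-1,1]$, and has $|\zeta'|\le2$. With $Y=x+\tau Z$, put
\begin{align*}
k(x,y)&=\one_{A_\tau}(y)\,\zeta\big(U(y)-U(x)\big),\qquad
g_\tau(x)=\frac{\E[g(Y)k(x,Y)]}{\E\,k(x,Y)},\\
e_\tau(x)^2&=\E\big[(g(Y)-g(x))^2\,\one\{Y\in S_x\}\big],
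\end{align*}
where $S_x=\{y\in A_\tau:|U(y)-U(x)|\le1\}$.

Let $x\in B_\tau:=\{4\tau\le r\le16\tau\}$. By \eqref{eq:cx}, and \eqref{eq:slow} with $\theta=\tau/r(x)\le1/4$, we have $\E\,k(x,Y)\ge0.8$. So $g_\tau$ is well defined and $C^1$ near $x$. The derivative of $k(x,y)\gamma_{\tau^2}(y-x)$ with respect to $x$, in a unit direction $v$, is in absolute value at most
\[
\Big(\frac2\tau+\frac{|v\cdot(y-x)|}{\tau^2}\Big)\one_{S_x}(y)\,\gamma_{\tau^2}(y-x).
\]
At the given point, subtract the constant $g(x)$ from $g$. The quotient rule and the Cauchy--Schwarz inequality then yield
\[
|g_\tau(x)-g(x)|+\tau|\nabla g_\tau(x)|\le Ce_\tau(x),\qquad x\in B_\tau .
\]

The functions $\chi_\tau=\big(1-|\log_2(r/(8\tau))|\big)_+$ sum to one, vanish outside $B_\tau$, and satisfy $|\nabla\chi_\tau|\le\one_{B_\tau}/\tau$ almost everywhere. Let $\tilde g=\sum_\tau\chi_\tau g_\tau$. Since $\sum_\tau\nabla\chi_\tau=0$, almost everywhere
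\[
\nabla\tilde g=\sum_\tau\chi_\tau\nabla g_\tau+\sum_\tau(g_\tau-g)\nabla\chi_\tau .
\]
Each point lies in at most three sets $B_\tau$, and these have $\tau^2\le\delta$. Therefore
\[
(g-\tilde g)^2+\delta|\nabla\tilde g|^2\le C\sum_\tau\frac{\delta}{\tau^2}\,\one_{B_\tau}e_\tau^2 .
\]
For $x\in B_\tau$ and $y\in S_x$ we have $\min\{m_\tau(x),m_\tau(y)\}\ge C_0e^{-1}(\delta/\tau^2)\omega(x)$. Integrating against $\omega$ proves \eqref{eq:mollify}, once $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rung}]
Write $\rho=e^{-W}$ and $\rho_s=e^{-W_s}$. Let
\[
M_sW(x)=\inf_y\big\{W(y)+|x-y|^2/(2s)\big\}
\]
be the Moreau envelope. It is convex, has a $(1/s)$-Lipschitz gradient, is non-increasing in $s$, and satisfies $M_sM_{s'}=M_{s+s'}$. We use two inequalities. First, $W_s\ge M_sW$, because the function being minimised is $(1/s)$-strongly convex in $y$. Second, if $F$ has a $(1/s)$-Lipschitz gradient, then taking $y=x-s\nabla F(x)/2$ gives
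\begin{equation}\label{eq:descent}
M_sF\le F-s|\nabla F|^2/4 .
\end{equation}

Put $U=M_{2\delta}W$ and $\omega=e^{-U}\ge\rho$. By (K1) and (K6), we may use \eqref{eq:descent} for $F=W_s$. For $0<s\le\delta$ we have $M_sW_s\ge M_{2s}W\ge U$, so $\rho_se^{s|\nabla W_s|^2/4}\le\omega$. In particular,
\begin{equation}\label{eq:envelope}
\rho_s\le\omega,\qquad|\nabla W_s|^2\rho_s\le4\omega/s .
\end{equation}
Applying \eqref{eq:descent} with $F=U$ and $s=\delta$ gives
\[
\omega\,e^{\delta|\nabla U|^2/4}\le e^{-M_{3\delta}W}\le\sum_{j\ge0}e^{-j^2/6}\rho^{[(j+1)\sqrt\delta]}.
\]
As $b\sqrt\delta\le1$, the integral of the right side is at most $\sum_je^{-j^2/6+j+1}$. So Lemma~\ref{lem:mollify} applies with $\mathcal W\le C$, and its network satisfies \eqref{eq:mass}. Fix $g$, take $\tilde g$ from that lemma, and abbreviate $\cD=\cD_m(g)$.

For a constant $z$, let $v(s)=\int(\tilde g-z)^2\rho_s$. This is continuous on $[0,\delta]$, because $\tilde g$ is bounded. For $s>0$, the heat equation and an integration by parts give
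\[
v'(s)=\int(\tilde g-z)\,\nabla\tilde g\cdot\nabla W_s\,\rho_s,
\]
where the integrand is integrable by \eqref{eq:mollify} and \eqref{eq:envelope}. The same two bounds yield $|v'(s)|\le2v(s)^{1/2}(\cD/(s\delta))^{1/2}$. Hence $v(0)^{1/2}\le v(\delta)^{1/2}+2\cD^{1/2}$. Since $\rho,\rho_\delta\le\omega$, replacing $\tilde g$ by $g$ costs at most $\cD^{1/2}$ on each side. With $z=\rho_\delta(g)$ we obtain
\[
\var_\rho(g)^{1/2}\le\var_{\rho_\delta}(g)^{1/2}+4\cD^{1/2}.
\]
The Poincar\'e inequality for $\rho$ gives also
\[
\var_\rho(g)\le2\rho\big((g-\tilde g)^2\big)+2\sigma_\rho^2\,\rho(|\nabla\tilde g|^2)\le2(1+\sigma_\rho^2/\delta)\,\cD .
\]
The network $16m$ thus has all the required properties.
\end{proof}

\section{Proofs for the examples}\label{app:examples}

For direct pairs, the supremum defining $\Lambda$ is unchanged if it is taken over all $g\in L^2(\nu)$, by truncation.

\begin{proof}[Proof of \eqref{eq:direct}]
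Let $x_1$ be the coordinate of largest variance, and let $E$ be the event of acceptance in stationarity. Then
\[
\cE_{K_t}(x_1)=\tfrac t2\E[Z_1^2\one_E]\le Ct\,a(t)\log(e/a(t)),
\]
since $\P(E)=a(t)$ and $Z_1^2$ has exponential tails. Apply Lemma~\ref{lem:variational}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(i) Combine Theorem~\ref{thm:main} and Lemma~\ref{lem:size}.

(ii) Here $\sigma^2=4/\pi^2$ and $a(t)=\big(\E(1-\sqrt t|Z_1|/2)_+\big)^d$. So $\log(1/a(t))\asymp d\sqrt t$ for $t\le1$, and $\log(1/a(t))\ge cd$ for $t\ge1$. This gives $\Theta\asymp d^{2/3}$.

A direct chain stays in the cube, so \eqref{eq:dominated} implies
\[
\cE_K(x_1)\le\int\sup_{h>0}\Big\{h\prod_{i=2}^d\P\big(|x_i+\sqrt hZ_i|\le1\big)\Big\}\nu(\ud x).
\]
Let $D_1\le\dots\le D_{d-1}$ be the ordered values of $1-|x_i|$, $i\ge2$, and set $D_0=0$ and $D_d=1$. If $D_j\le\sqrt h\le D_{j+1}$, the term in braces is at most $\Phi(1)^jD_{j+1}^2$. If $h\ge1$, each probability is at most $0.8/\sqrt h$, so the term is at most $\Phi(1)^{d-1}$. Under $\nu$ we have $\E D_j^2=j(j+1)/(d(d+1))$. Summing over $j$ gives $\cE_K(x_1)\le C/d^2$, while $\var_\nu(x_1)=1/3$.

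(iii) We use four further known results, for $\nu$ centred with identity covariance.
\begin{itemize}
\item The Poincar\'e constant satisfies $\sigma^2\le C\log(2d)$ \cite{klartag}.
\item With $V_*=\min V$, we have $V(0)\le V_*+d$ \cite{fradelizi}.
\item Ball's body $T=\{x:(d+1)\int_0^\infty s^d\nu(sx)\ud s\ge\nu(0)\}$ is convex, and its uniform law is centred, with covariance between $cI$ and $CI$ \cite[Sect.~2.5]{bgvv}.
\item If the uniform law on a convex body is centred with identity covariance, then the gauge of the body satisfies $\E\|Z\|\le C\log^C(2d)$ \cite{bk}.
\end{itemize}
By a linear change of variables and Jensen's inequality, the last bound holds also for the gauge of $T$.

If $V(x)>V(0)+d$, then $\nu(sx)\le\nu(0)e^{-ds}$ for $s\ge1$, while $\nu\le e^d\nu(0)$ everywhere. Hence
\[
(d+1)\int_0^\infty s^d\nu(sx)\,\ud s\le(e^d+2)\nu(0)<3^{d+1}\nu(0),
\]
that is, $3x\notin T$. So $T/3\subset S:=\{V\le V_*+2d\}$, and by Markov's inequality $\P(Z\in MS)\ge1/2$ for some $M\le C\log^C(2d)$.

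Let $\epsilon=d^{-1/3}/2$ and $u\in\epsilon S$. By convexity, and since $0\in S$, both $V((1-\epsilon)y)$ and $V((1-\epsilon)y+u)$ are at most $V(y)+2\epsilon d$. Therefore
\[
\int\min\{\nu(x),\nu(x+u)\}\,\ud x\ge(1-\epsilon)^de^{-2\epsilon d}\ge e^{-4\epsilon d}.
\]
With $t=\epsilon^2/M^2$ we get $a(t)\ge e^{-4\epsilon d}/2$, and so $\Theta\le C(1+\sigma^2M^2)d^{2/3}$.

(iv) Now $\sigma^2=1$ and $\beta(t)=(1+\kappa t/4)^{-k/2}(1+t/4)^{-(d-k)/2}$. By \eqref{eq:beta}, the choice $t=d^{-1/2}$ gives $\Theta\le C(\sqrt d+k\log\kappa)$. Conversely, for each $t$ either $1/t\ge k\log\kappa$, or else $\kappa t\ge\sqrt\kappa/\log\kappa$ and $\log(1/a(t))\ge ck\log\kappa$. With Lemma~\ref{lem:size}, this shows that $\Theta\asymp\sqrt d+k\log\kappa$.

For a direct pair, take independent coordinates such that $x_1,x_2$ have variance $1/\kappa$ and $x_d$ has variance $1$. By reversibility,
\[
\cE_K(x_d)\le\int\nu(\ud x)K(x,\ud y)\,(y_d-x_d)^2\,\one\{y_1^2+y_2^2\le x_1^2+x_2^2\}.
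\]
Under the proposal $\gamma_h$ the last two factors are independent, with means $h$ and at most $(x_1^2+x_2^2)/(2h)$. Hence $\cE_K(x_d)\le1/\kappa$, and $\Vdir(\nu)\ge\kappa$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{alpw} C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.}, 34, 2024.

\bibitem{bgl} D.~Bakry, I.~Gentil, and M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.

\bibitem{bd} F.~Bassetti and P.~Diaconis. Examples comparing importance sampling and the Metropolis algorithm. \emph{Illinois J. Math.}, 50, 2006.

\bibitem{baxendale} P.~H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.}, 15, 2005.

\bibitem{bk} P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. arXiv:2510.20511, 2025.

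\bibitem{bgvv} S.~Brazitikos, A.~Giannopoulos, P.~Valettas, and B.-H. Vritsiou. \emph{Geometry of Isotropic Convex Bodies}. Amer. Math. Soc., 2014.

\bibitem{clsv} M.~Chak, T.~Leli\`evre, G.~Stoltz, and U.~Vaes. Optimal importance sampling for overdamped Langevin dynamics. arXiv:2307.11744, 2023.

\bibitem{ctz} T.~Cui, X.~Tong, and O.~Zahm. Optimal Riemannian metric for Poincar\'e inequalities and how to ideally precondition Langevin dynamics. arXiv:2404.02554, 2024.

\bibitem{davies} E.~B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.}, 58, 1992.

\bibitem{ehrhard} A.~Ehrhard. Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.}, 53, 1983.

\bibitem{fradelizi} M.~Fradelizi. Sections of convex bodies through their centroid. \emph{Arch. Math.}, 69, 1997.

\bibitem{fv} J.~Franks and M.~Vihola. Importance sampling correction versus standard averages of reversible MCMCs in terms of the asymptotic variance. \emph{Stochastic Process. Appl.}, 130, 2020. arXiv:1706.09873.

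\bibitem{hastings} W.~K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. \emph{Biometrika}, 57, 1970.

\bibitem{kv} C.~Kipnis and S.~R.~S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Comm. Math. Phys.}, 104, 1986.

\bibitem{klartag} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inven. Anal.}, 2023.

\bibitem{kvz} Y.~Kook, S.~S. Vempala, and M.~S. Zhang. In-and-Out: algorithmic diffusion for sampling convex bodies. In \emph{NeurIPS}, 2024.

\bibitem{lprss} T.~Leli\`evre, G.~A. Pavliotis, G.~Robin, R.~Santet, and G.~Stoltz. Optimizing the diffusion coefficient of overdamped Langevin dynamics. arXiv:2404.12087, 2024.

\bibitem{lv-corner} L.~Lov\'asz and S.~Vempala. Hit-and-run from a corner. \emph{SIAM J. Comput.}, 35, 2006.

\bibitem{lv-geometry} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30, 2007.

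\bibitem{mp} E.~Marinari and G.~Parisi. Simulated tempering: a new Monte Carlo scheme. \emph{Europhys. Lett.}, 19, 1992.

\bibitem{milman} E.~Milman. On the role of convexity in isoperimetry, spectral gap and concentration. \emph{Invent. Math.}, 177, 2009.

\bibitem{moser} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.}, 14, 1961.

\bibitem{nry} P.~Neal, G.~Roberts, and W.~K. Yuen. Optimal scaling of random walk Metropolis algorithms with discontinuous target densities. \emph{Ann. Appl. Probab.}, 22, 2012.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem{rgg} G.~O. Roberts, A.~Gelman, and W.~R. Gilks. Weak convergence and optimal scaling of random walk Metropolis algorithms. \emph{Ann. Appl. Probab.}, 7, 1997.

\bibitem{svc} A.~Shukla, D.~Vats, and E.~C. Chi. MCMC importance sampling via Moreau--Yosida envelopes. arXiv:2501.02228, 2025.

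\bibitem{tierney} L.~Tierney. Markov chains for exploring posterior distributions. \emph{Ann. Statist.}, 22, 1994.

\bibitem{tv} G.~M. Torrie and J.~P. Valleau. Nonphysical sampling distributions in Monte Carlo free-energy estimation: umbrella sampling. \emph{J. Comput. Phys.}, 23, 1977.

\bibitem{vhf} M.~Vihola, J.~Helske, and J.~Franks. Importance sampling type estimators based on approximate marginal Markov chain Monte Carlo. \emph{Scand. J. Stat.}, 47, 2020.

\bibitem{zhou} Q.~Zhou. Uniform ergodicity and spectral gap of importance-tempered MCMC with heavy-tailed targets. arXiv:2506.19186.

\end{thebibliography}

\end{document}
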